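# Optimal real poles for positivity-preserving uniform-in-time approximation of the matrix exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Güttel and Shao [arXiv:2511.21858] found the asymptotically best concentrated real pole for approximating $\exp(-tz)$ uniformly for $z\ge0$ and $t\in T=[t_{\min},t_{\max}]$. We determine how accurate shared-pole approximants can be if they must also preserve nonnegativity for all symmetric M-matrices. For fixed $T$ and degree $n\to\infty$, the best error has exact order $n^{-2}$, even if complex poles are admitted. For real poles we find the leading constant, under any bound on the number of distinct poles. The best concentrated pole is then $-2n/(t_{\min}+t_{\max})$. It is asymptotically optimal among all real poles if and only if $t_{\max}/t_{\min}\le3+2\sqrt2$. More generally, $k$ distinct real poles suffice if and only if $t_{\max}/t_{\min}\le\tau_k$, where $\tau_k^{-1/2}$ is the elliptic singular modulus of order $2k$.

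## 1 Introduction

Many evolution problems require the vectors $\exp(-tA)\mathbf b$ at all times in an interval $T=[t_{\min},t_{\max}]\subset(0,\infty)$, where $A$ is large, symmetric and positive semidefinite. In diffusion problems, symmetric Markov chains and network analysis, the off-diagonal entries of $A$ are often nonpositive as well. We then call $A$ a *symmetric M-matrix*. For such matrices $\exp(-tA)$ is entrywise nonnegative, so densities stay nonnegative and ordered initial data stay ordered.

To treat all times at once, one uses rational approximants
$$
r_{t,n}(z)=\frac{p_{t,n}(z)}{(z+nq_1)\cdots(z+nq_n)},\qquad \deg p_{t,n}\le n,\tag{1}
$$
whose poles $-nq_j$ may depend on $n$ but not on $t$. If the poles are negative and take $k$ distinct values, then $k$ Cholesky factorizations and $n$ solves serve the whole interval. For $\|\mathbf b\|_2=1$, the error of $r_{t,n}(A)\mathbf b$ is at most the *time-uniform error*
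$$
\sup_{t\in T}\,\sup_{z\ge0}|r_{t,n}(z)-e^{-tz}|.\tag{2}
$$

Without further constraints, this error can be made to decay geometrically. For a single time, Borwein [7] proved that the best real poles coincide, and Andersson [2] found their location and the rate $(\sqrt2-1)^n$. Güttel and Shao [10] determined the best concentrated pole for a time interval, and later proposed distinct poles based on Zolotarev functions [11]. Xue and Zhang [17] obtained the algebraic prefactor in Andersson's result. Small sets of repeated poles were optimized numerically in [5].

In this paper we ask how far these constructions can be improved so that they retain the nonnegativity of the exponential. Call a real rational function $r$, bounded on $[0,\infty)$, *positive* if $r(A)$ is entrywise nonnegative for every symmetric M-matrix $A$ of every size. Clipping the negative entries of a computed vector is no substitute, because the resulting propagator is nonlinear and need not preserve order.

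The implicit Euler function $(1+tz/n)^{-n}$ is positive and has error of order $1/n$. By the order barrier of Bolley and Crouzeix [4], repeating another fixed positive time step does not improve this order. For general positive rational functions, the closest work we know concerns distributions of small relative variance with a rational Laplace transform of degree $n$. The minimum is $1/n$ for phase-type distributions [1], and Mészáros and Telek [14] found numerically that general distributions with real poles do much better. We know of no published sharp asymptotics for real poles, even at a single time.

To state our results, let $\rho_{n,k}(T)$ be the infimum of (2) over positive families (1) with at most $k$ distinct poles, all negative. We allow $k=\infty$. Put $\tau=t_{\max}/t_{\min}$ and $h=\frac12\log\tau$, and define
$$
M_k(\tau)=\min\Big\{\mu(\mathbb R):\ \int\operatorname{sech}(x-y)\,d\mu(y)\ge1\ \text{ for }|x|\le h\Big\}.\tag{3}
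$$
Here $\mu$ runs over nonnegative measures carried by at most $k$ points, with no restriction if $k=\infty$. We prove that, for fixed $T$ and $k$,
$$
\lim_{n\to\infty}n^2\rho_{n,k}(T)=\kappa\pi^2M_k(\tau)^2,\qquad\kappa=0.1084\ldots.
$$
We then show that $M_k(\tau)=M_\infty(\tau)$ exactly when $\tau\le\tau_k$, where $\tau_k$ solves
$$
\Lambda(\tau):=\frac{K(1-1/\tau)}{K(1/\tau)}=\sqrt{2k},\qquad K(R)=\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-R\sin^2\phi}}.\tag{4}
$$
Thus a second factorization improves the leading constant precisely when $\tau>\tau_1=3+2\sqrt2$, and a third precisely when $\tau>\tau_2=17+12\sqrt2$.

Several ingredients are classical. The order $n^{-2}$ parallels Korovkin's barrier for positive polynomial operators [13], and the factor $\pi^2$ comes from Bohman's extremal problem for band-limited densities [3]. Problem (3) is a game with a bell-shaped kernel, and the qualitative theory of such games is due to Karlin [12]. To our knowledge, the reduction to (3) and the thresholds (4) are new.

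Section 2 proves the lower bound, and Section 3 constructs matching approximants. Section 4 determines the optimal number of poles. Examples are given in Section 5, and Section 6 concludes. By rescaling time, we assume $T=[e^{-h},e^h]$ in all proofs.

## 2 A lower bound for positive approximants

We begin with a known characterization; see [4, 15].

**Lemma 2.1.** *A real rational function $r$, bounded on $[0,\infty)$, is positive if and only if $r(z)=\int e^{-sz}\,dm(s)$ for a finite nonnegative measure $m$ on $[0,\infty)$.*

*Proof.* Sufficiency follows from $\exp(-sA)\ge0$. Conversely, let $S$ be the adjacency matrix of the path on $j+1$ vertices, and let $z>0$. For small $\varepsilon>0$, the matrix $zI-\varepsilon S$ is a symmetric M-matrix, and
$$
r(zI-\varepsilon S)_{1,j+1}=(-\varepsilon)^jr^{(j)}(z)/j!+O(\varepsilon^{j+1}).
$$
Hence $r$ is completely monotone, and Bernstein's theorem applies. ∎

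A positive $r$ therefore has no poles in $\operatorname{Re}z\ge0$. When complex poles are admitted in (1), we may assume $\operatorname{Re}q_j>0$.

We next define $\kappa$. Let $d>2$ and $z_1>0$ solve
$$
e^d=\frac{d+2}{d-2},\qquad z_1^2=(d-2)(1-z_1+e^{-z_1}),
$$
so that $d\approx2.39936$ and $z_1\approx0.61035$. Put $z_2=z_1+d$ and $\kappa=\frac12(d-2)e^{-z_1}$. Define $p_*(z)=z^2+\alpha_1z+\alpha_0$ by $p_*-p_*'=(z-z_1)(z-z_2)$. Then $p_*(z)e^{-z}$ takes the values $2\kappa,-2\kappa,2\kappa$ at $0,z_1,z_2$, and its only critical points are $z_1,z_2$. Hence
$$
\max_{z\ge0}|p_*(z)e^{-z}|=2\kappa.\tag{5}
$$

In the next two statements, $L>0$ and $n$ tends to infinity along any sequence.

**Lemma 2.2.** *Suppose that positive families (1) have time-uniform error at most $(\kappa\pi^2L^2+o(1))/n^2$. Then their measures, normalized to probability measures $m_{t,n}$, satisfy*
$$
\limsup_n\int\min\{n^2(s/t-1)^2,G\}\,dm_{t,n}(s)\le\pi^2L^2\qquad(t\in T,\ G>0).\tag{6}
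$$

*Proof.* Choose a nonzero function $w(s)=w_0-w_1e^{-z_1s}+w_2e^{-z_2s}$ with a double zero at $s=1$. By Descartes' rule for exponential sums, it has no other zeros, and we may normalize it so that all $w_i>0$ and $\sum w_i=1$.

The functional $\ell(f)=w_0f(0)-w_1f(z_1)+w_2f(z_2)$ annihilates $e^{-z}$ and $ze^{-z}$. Therefore $w''(1)=\ell(p_*e^{-z})=2\kappa$. Outside any neighborhood of $1$, the function $w$ is bounded below by a positive constant. Thus, uniformly for $s\ge0$,
$$
n^2w(s)\ge(\kappa-o(1))\min\{n^2(s-1)^2,G\}.
$$
Applying $\ell$ to $r_{t,n}(z/t)-e^{-z}$ shows that $r_{t,n}(0)\int w(s/t)\,dm_{t,n}$ is at most the error (2). Since $r_{t,n}(0)\to1$, the claim follows. ∎

The poles enter through a Blaschke product and the derivative of its phase, known in filter theory as the group delay:
$$
B_n(\omega)=\prod_{j=1}^n\frac{\omega-iq_j}{\omega+i\bar q_j},\qquad
D_n(\omega)=\frac{(\arg B_n)'(\omega)}n=\frac1n\sum_{j=1}^n\frac{2\operatorname{Re}q_j}{|\omega-iq_j|^2}.
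$$
Note that $\int_{\mathbb R}D_n=2\pi$.

**Theorem 2.3.** *Let $m_{t,n}$ be probability measures on $[0,\infty)$ that satisfy (6) and have Laplace transforms of the form (1).*

*(a) For arbitrary complex poles, $L\ge(1+\log\tau)/(2\pi)$.*

*(b) If the poles are real and $\frac1n\sum_j\delta_{\log q_j}$ converges vaguely to $\mu_0$, then*
$$
L\int\operatorname{sech}\big(y+\log(Lt)\big)\,d\mu_0(y)\ge1\qquad(t\in T).\tag{7}
$$

*Proof.* Pass to a subsequence along which $D_n\,d\omega$ converges vaguely to a measure $\Delta$. Its mass is at most $2\pi$.

Fix $t\in T$. By (6), the distributions of $n(s-t)$ under $m_{t,n}$ are tight. Along a further subsequence they converge to a probability measure $\psi$ with second moment $V\le\pi^2L^2t^2$. Their Fourier transforms
$$
\varphi_n(\omega)=e^{int\omega}r_{t,n}(in\omega)
$$
converge locally uniformly to $\varphi(\omega)=\int e^{-i\omega u}\,d\psi(u)$. We claim that
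$$
\Delta\ge t\,d\omega\quad\text{on the open set }\{\varphi\ne0\}.\tag{8}
$$

Let $I$ be a compact interval on which $\varphi\neq0$, and let $\chi\ge0$ be smooth and supported in $I$. The rational function $H_n(\omega)=r_{t,n}(in\omega)B_n(\omega)$ is analytic and bounded in the upper half-plane, and $|H_n|=|\varphi_n|\le1$ on $\mathbb R$. So $v_n=-\log|H_n|$ is nonnegative and dominates the Poisson integral of its boundary values. With $\mathcal P_\eta$ the Poisson kernel,
$$
\int\chi(\omega)\frac{v_n(\omega+i\eta)-v_n(\omega)}\eta\,d\omega
\ge\int_Iv_n\,\frac{\mathcal P_\eta*\chi-\chi}\eta\,d\omega
\ge-C_\chi\int_Iv_n\,d\omega.
$$
The last integral is bounded for large $n$. Letting $\eta\downarrow0$ and using the Cauchy–Riemann equations, we get $\int\chi\,(\arg H_n)'\ge-O(1)$. On the other hand,
$$
(\arg H_n)'=(\arg\varphi_n)'+n(D_n-t).
$$
Since $\varphi_n\to\varphi\neq0$ uniformly on $I$, integration by parts gives $\int\chi\,(\arg\varphi_n)'=O(1)$. Hence $\int\chi\,(D_n-t)\ge-O(1/n)$, which proves (8).

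(a) The inequality $\cos u\ge\pi/4-u^2/\pi$ gives $\operatorname{Re}\varphi(\omega)>0$ for $|\omega|<1/(2Lt)$. Applying (8) for all $t\in T$, we obtain
$$
2\pi\ge\int_{|\omega|<1/(2Lt_{\min})}\min\Big\{t_{\max},\frac1{2L|\omega|}\Big\}\,d\omega=\frac{1+\log\tau}L.
$$

(b) Locally uniformly for $\omega\ne0$, the functions $D_n$ converge to
$$
D(\omega)=\int\frac{2e^y}{e^{2y}+\omega^2}\,d\mu_0(y).\tag{9}
$$
This function is continuous and nonincreasing in $|\omega|>0$, and (7) says that $D(1/(Lt))\ge t$. If this fails, then (8) shows that $\varphi$ vanishes for $|\omega|\ge\Omega$, for some $0<\Omega<1/(Lt)$. This contradicts Bohman's inequality $V\ge\pi^2/\Omega^2$, whose proof we include.

Both $\varphi$ and $\varphi''$ vanish at all nonzero multiples of $\Omega$. Therefore, modulo $2\pi/\Omega$, the measure $\psi$ reduces to the uniform distribution and $(u^2-V)\psi$ reduces to zero. If $V<\pi^2/\Omega^2$, then $u^2-V>0$ on a small periodic neighborhood of the odd multiples of $\pi/\Omega$. That neighborhood has positive $\psi$-measure, which is impossible. ∎

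## 3 Construction of the approximants

We now show that condition (7) is also sufficient. Let $\mu_0$ be a finitely supported probability measure. Choose all $\log q_j$ from its support, in such a way that $\frac1n\sum\delta_{\log q_j}\to\mu_0$. Constants in this section may depend on $\mu_0$ and $T$, and $\|\cdot\|$ is the supremum norm on $[0,\infty)$.

### 3.1 A nonnegative majorant

Let $\mathcal V_n$ be the real span of the functions $s^ie^{-nq_js}$, with $i$ less than the multiplicity of $q_j$. Their Laplace transforms have the form (1). The space $\mathcal V_n$ has dimension $n$ and is invariant under translation and differentiation.

A nonzero element of $\mathcal V_n$ has at most $n-1$ real zeros, and one of $\mathbb R\oplus\mathcal V_n$ has at most $n$, counting multiplicities. There are also constants $C,X,\eta>0$ such that, for all $f\in\mathcal V_n$,
$$
\|f'\|\le Cn^2\|f\|,\qquad|f(s)|\le e^{-\eta ns}\|f\|\quad(s\ge X).\tag{10}
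$$
The first bound follows by a limit from Newman's inequality [16], which states that $\|f'\|\le11(\sum\lambda_j)\|f\|$ for $f=\sum a_je^{-\lambda_js}$ with distinct $\lambda_j>0$.

For the second bound, write the Laplace transform of $f$ at $n\zeta$ as $p(\zeta)/\prod(\zeta+q_j)$. The polynomial $p$ is bounded by $e^{O(n)}\|f\|$ on $|\zeta-2|\le1$, and hence on any fixed compact set. Laplace inversion along a fixed contour around the points $-q_j$ in the left half-plane gives the bound.

**Lemma 3.1.** *Fix $c>0$. There are $N_0$ and, for large $n$, nonnegative functions $W_n\in\mathcal V_n$ with $\int_0^\infty(1+s^2)W_n\,ds=O(1)$ and the following property. At every $s\ge0$, either $W_n(s)\ge n^{-N_0}$, or*
$$
|f(s+c)|\le n^{-5}\|f\|\,W_n(s)\qquad\text{for all }f\in\mathcal V_n.
$$

*Proof.* The space $\mathbb R\oplus\mathcal V_n$ is a Chebyshev space on $[0,\infty]$. It therefore contains a function $Y$ of norm one that alternates between $\pm1$ at points $s_0<\dots<s_n$ [8, §3.3]. As $Y'\in\mathcal V_n$, the zeros of $Y'$ are exactly $s_1,\dots,s_{n-1}$, and $s_n=\infty$. Normalize $Y(\infty)=1$, and put $u=1-Y\in\mathcal V_n$ and $s_*=s_{n-1}$. Then $0\le u\le2=u(s_*)$.

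Let $f\in\mathcal V_n$ with $\|f\|<1$. The function $Y-f$ has one zero in each interval $(s_{i-1},s_i)$ and no others. By Rolle's theorem, all zeros of its derivative precede the last of these. So on $[s_*,\infty)$ it is first negative and then increases to $1$. This gives $-f\le u$ there. By scaling and a change of sign,
$$
|f|\le\|f\|\,u\quad\text{on }[s_*,\infty)\qquad(f\in\mathcal V_n).\tag{11}
$$

For real $\alpha$, the function $Y''-\alpha Y'\in\mathcal V_n$ has at least $n-2$ zeros in $(s_1,s_*)$, and hence at most one beyond $s_*$. Thus $Y''/Y'$ is injective on $(s_*,\infty)$. It tends to $+\infty$ at $s_*$, so it decreases. Consequently $Y'$ is log-concave on $(s_*,\infty)$, and so is its tail integral $u$.

Set $W_n(s)=u(s)+\int_s^\infty u$. The integral bound follows from (10). Choose $N_0\ge\max\{3,5X/c\}$, and define $s_{**}>s_*$ by $u(s_{**})=n^{-N_0}$. By (10), $s_{**}\le X$ for large $n$, and $\int_{s_*}^\infty u$ is at least a constant times $n^{-2}$. Hence $W_n\ge n^{-N_0}$ on $[0,s_{**}]$.

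Beyond $s_{**}$, concavity gives $(\log u)'\le-N_0\log n/X$. Therefore $u(s+c)\le n^{-5}u(s)$, and (11) completes the proof. ∎

### 3.2 Attaining the lower bound

**Theorem 3.2.** *If $\mu_0$ and $L$ satisfy (7), then there are positive families with the poles chosen above whose time-uniform error is at most $(\kappa\pi^2L^2+o(1))/n^2$.*

*Proof.* Fix $0<\theta<1$. There is an even Schwartz probability density $\psi$ whose Fourier transform $\widehat\psi$ is supported in $[-\theta,\theta]$ and whose second moment is $V\le\pi^2/\theta^3$. To obtain it, approximate $\cos(\pi\omega/\theta)$ in $H^1_0(-\theta/2,\theta/2)$ by an even smooth function of compact support. Then square its inverse Fourier transform and normalize.

The function $D$ in (9) is strictly decreasing in $|\omega|$. By (7), there are $c>0$ and a compact neighborhood $T'\subset(0,\infty)$ of $T$ such that, for large $n$,
$$
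D_n(\omega)\ge t+2c\qquad\text{for }t\in T',\ |\omega|\le\theta/(Lt).\tag{12}
$$
All estimates below are uniform for $t\in T'$. Our aim is to approximate the density
$$
g_t(s)=\frac n{Lt}\,\psi\Big(\frac{n(s-t)}{Lt}\Big)
$$
by a nonnegative element of $\mathcal V_n$.

Let $\beta\in\mathcal V_n$ have Laplace transform $b(z)-1$, where $b(z)=\prod_j(z-nq_j)/(z+nq_j)$. Since $|b(iy)-1|\le\min\{2,Cn^2/|y|\}$, we have $\|\beta\|_{L^2}=O(n)$. Write $e_\omega(s)=e^{in\omega s}$, and let $*$ denote convolution on $[0,\infty)$. The function
$$
e_\omega-B_n(\omega)(e_\omega+\beta*e_\omega)
$$
has Laplace transform $(1-B_n(\omega)b(z))/(z-in\omega)$. Because $B_n(\omega)b(in\omega)=1$, it lies in the complex span of $\mathcal V_n$.

Integrate this function against $\frac n{2\pi}\widehat\psi(Lt\omega)e^{-in\omega(t+c)}\,d\omega$. The result is the real function
$$
f(s)=g_t(s-c)-\gamma(s)-(\beta*\gamma)(s)\in\mathcal V_n,
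$$
where
$$
\gamma(s)=\frac n{2\pi}\int\widehat\psi(Lt\omega)\,e^{in\omega(s-t-c)}B_n(\omega)\,d\omega.
$$
By (12), the phase in this integral has derivative at least $n(s+c)$. Each derivative of $D_n$ is bounded uniformly in $n$. Repeated integration by parts gives $|\gamma(s)|\le C_jn^{1-j}(1+s)^{-j}$ for every $j$. Hence $\|f-g_t(\cdot-c)\|$ decays faster than any power of $n$, and $\|f\|=O(n)$.

Now put
$$
\widetilde g_t(s)=f(s+c)+n^{-3}W_n(s)\in\mathcal V_n.
$$
For large $n$, each alternative of Lemma 3.1 gives $\widetilde g_t(s)\ge0$: the first because $g_t\ge0$, and the second because $\|f\|=O(n)$. Using (10) for the tail, we also have
$$
\int_0^\infty(1+s^2)\,|\widetilde g_t-g_t|\,ds=O(n^{-3}).\tag{13}
$$

Let $\widetilde r_t$ be the Laplace transform of $\widetilde g_t$, and put $\varepsilon=L^2V/(2n^2)$. Expand $e^{-sz}$ about $s=t$. Its third derivative in $s$ is bounded uniformly for $s\ge t/2$ and $z\ge0$, and the contribution of $s<t/2$ is negligible. Therefore, uniformly for $z\ge0$,
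$$
\widetilde r_t(z)=e^{-tz}\big(1+\varepsilon t^2z^2\big)+O(n^{-3}).
$$
For $t\in T$, set $t'=t(1-\alpha_1\varepsilon)$ and $r_{t,n}=(1+\alpha_0\varepsilon)\widetilde r_{t'}$. This function is positive, and
$$
r_{t,n}(z)-e^{-tz}=\varepsilon\,p_*(tz)e^{-tz}+O(n^{-3}).
$$
By (5), the error is at most $\kappa L^2V/n^2+O(n^{-3})$. Finally, let $\theta\to1$ sufficiently slowly with $n$. ∎

The minimum in (3) is attained by compactness, since mass outside $[-h,h]$ can be moved to the nearest endpoint. We can now combine the two bounds.

**Theorem 3.3.** *For fixed $T$ and $k\in\{1,2,\dots,\infty\}$,*
$$
\lim_{n\to\infty}n^2\rho_{n,k}(T)=\kappa\pi^2M_k(\tau)^2.
$$
*If $\sum_i\mu_i\delta_{y_i}$ is a minimizer in (3), this limit is attained with the poles*
$$
-\frac{n\,e^{y_i}}{M_k(\tau)\sqrt{t_{\min}t_{\max}}}\qquad\text{of multiplicities}\qquad\frac{n\mu_i}{M_k(\tau)}+o(n).
$$
*Positive families with arbitrary complex shared poles have time-uniform error at least $\big(\frac\kappa4(1+\log\tau)^2-o(1)\big)/n^2$.*

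*Proof.* Condition (7) says that $L\mu_0$, translated by $\log L$, is admissible in (3).

Suppose that $\liminf n^2\rho_{n,k}<\kappa\pi^2L^2$. Along a subsequence, the pole distributions of suitable families converge vaguely to a measure $\mu_0$ of mass at most one. If $k$ is finite, $\mu_0$ is carried by at most $k$ points. Lemma 2.2 and Theorem 2.3(b) give $L\ge M_k$.

Conversely, apply Theorem 3.2 with $L=M_k$ and with $\mu_0$ obtained from a minimizer. For $k=\infty$, the minimizer is finitely supported by Lemma 4.1 below, and it is $\delta_0$ if $h=0$. The last assertion follows from Lemma 2.2 and Theorem 2.3(a). ∎

## 4 The optimal number of distinct poles

It remains to study problem (3). Some point of $[-h,h]$ is at distance at least $h/k$ from any $k$ given points, and equal spacing attains this distance. Hence
$$
\cosh(h/k)\le M_k(\tau)\le k\cosh(h/k).\tag{14}
$$
In this section $h>0$ and $M=M_\infty(\tau)$. For measures $\mu$ and $\nu$ we write
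$$
P(x)=\int\operatorname{sech}(x-y)\,d\mu(y),\qquad Q(y)=\int\operatorname{sech}(x-y)\,d\nu(x).
$$

### 4.1 Structure of the minimizer

The following facts belong to Karlin's theory [12]. For our kernel they have a short proof.

**Lemma 4.1.** *Problem (3) with $k=\infty$ has a unique minimizer $\mu$. There is a unique nonnegative measure $\nu$ on $[-h,h]$ of mass $M$ with $Q\le1$ on $\mathbb R$. Both measures are symmetric, finitely supported in $[-h,h]$, and weakly continuous in $h$.*

*Moreover, $Q=1$ on $\operatorname{supp}\mu$, $P=1$ on $\operatorname{supp}\nu$, and $\pm h\in\operatorname{supp}\nu$. If $\mu$ has $k$ atoms, then $\nu$ has at most $k+1$.*

*Proof.* The minimax theorem on $[-h,h]^2$ provides $\nu$, and the bound $Q\le1$ extends to $\mathbb R$ by monotonicity. For any such $\nu$ and any minimizer $\mu$,
$$
M\le\int P\,d\nu=\int Q\,d\mu\le M.
$$
This gives the equalities on the supports. The supports are finite because $P$ and $Q$ are analytic and vanish at infinity.

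Let $f$ be a nontrivial combination of $p$ translates of $\operatorname{sech}$. Writing it as a rational function of $e^x$ shows that $f$ has at most $p-1$ real zeros and $1-f$ has at most $2p$, counting multiplicities.

Suppose that $\nu$ has $l$ atoms. The zeros of $1-Q$ are at least double, so there are at most $l$ of them. The difference of the functions $P$ of two minimizers thus involves at most $l$ translates and has $l$ zeros. It vanishes, so $\mu$ is unique.

Similarly, $1-P$ has at most $k+1$ distinct zeros in $[-h,h]$, so $l\le k+1$. The difference of two admissible functions $Q$ involves at most $k+1$ translates and has $k$ double zeros. Hence $\nu$ is unique.

Uniqueness implies symmetry. It also implies continuity, because a weak limit of optimal pairs is an admissible pair with equal masses.

Finally, $Q$ is strictly monotone outside the convex hull of $\operatorname{supp}\nu$, so this hull contains $\operatorname{supp}\mu$. Thus $P$ decreases strictly from the value $1$ beyond the last atom of $\nu$. That atom must therefore be $h$. ∎

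### 4.2 The critical time ratios

Let $F(\Theta\mid R)$ and $E(\Theta\mid R)$ be the integrals from $0$ to $\Theta$ of $(1-R\sin^2\phi)^{-1/2}$ and $(1-R\sin^2\phi)^{1/2}$, respectively. Their values at $\Theta=\pi/2$ are $K(R)$ and $E(R)$. Put $K_c(R)=K(1-R)$ and $E_c(R)=E(1-R)$. We use the classical identities [6, 9]
$$
K+2R\frac{dK}{dR}=\frac E{1-R},\qquad
K_c+2R\frac{dK_c}{dR}=\frac{K_c-E_c}{1-R},\qquad
\frac d{dR}\frac{K_c}K=\frac{-\pi}{4R(1-R)K^2}.\tag{15}
$$
The function $\Lambda$ increases from $0$ to $\infty$ on $(1,\infty)$, so (4) defines $\tau_k$ uniquely.

**Lemma 4.2.** *With $a=\sinh^{-2}h$ and $\lambda=e^{-2h}$,*
$$
\begin{aligned}
J_1(h)&:=\int_0^{\pi/2}K(-a\sin^2\vartheta)\,d\vartheta=(1-\lambda)K(\lambda)^2,\\
J_2(h)&:=\int_0^hK_c(a\sinh^2\vartheta)\,d\vartheta=\tfrac12(1-\lambda)K_c(\lambda)^2.
\end{aligned}
$$

*Proof.* All terms are analytic in $h>0$, so it suffices to prove each identity on an interval. Let $c_j=(1/2)_j/j!$ and $\mathcal F(a)=\frac{\pi^2}4\sum_jc_j^3(-a)^j$. Clausen's formula [6, Ch. 5] states that, for small $\lambda$,
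$$
\mathcal F\big(4\lambda/(1-\lambda)^2\big)=(1-\lambda)K(\lambda)^2.
$$
For small $a$, termwise integration gives $J_1=\mathcal F(a)$. Since $a=4\lambda/(1-\lambda)^2$, this is the first identity.

Gauss's summation formula gives $\int_0^1R^{j-1/2}K_c(R)\,dR=\frac{\pi^2}2c_j^2$. Hence, for large $a$,
$$
J_2=\int_0^1\frac{K_c(R)\,dR}{2\sqrt{R(R+a)}}=\frac{\mathcal F(1/a)}{\sqrt a}=2\sqrt{\lambda_*}\,K(\lambda_*)^2,
\qquad\sqrt{\lambda_*}=\frac{1-\sqrt\lambda}{1+\sqrt\lambda}.
$$
Landen's transformation $K(\lambda_*)=\frac12(1+\sqrt\lambda)K_c(\lambda)$ gives the second identity. ∎

A new atom of $\mu$ can appear only when $1-Q$ has an additional double zero. The next theorem locates these events.

**Theorem 4.3.** *Suppose that $\mu$ has $k$ atoms and that $1-Q$ has at least $2k+2$ real zeros, counting multiplicities. Then $\Lambda(\tau)=M=\sqrt{2k}$.*

*Proof.* We show that $P$ and $Q$ define a point on an elliptic curve that varies with $x$. We then apply Cauchy's theorem to the elliptic integrals of this point.

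*Step 1: an algebraic identity.* Let $y_1,\dots,y_k$ be the atoms of $\mu$, and let $x_i$ be those of $\nu$. Put $b_j=e^{y_j}$ and $\omega_i=e^{x_i}$. Write $P(x)=\widetilde P(e^x)$ and $Q(x)=\widetilde Q(e^x)$ with odd rational functions $\widetilde P,\widetilde Q$.

By the hypothesis and Lemma 4.1, $\nu$ has exactly $k+1$ atoms. All zeros of $1-\widetilde Q$ are then positive and of even multiplicity. By symmetry, the additional double zero is at $b_0=1$; we put $y_0=0$. The zeros of $1-\widetilde P$ are accounted for by $\pm h$ and the $k-1$ interior atoms of $\nu$. Thus
$$
1-\widetilde Q(\omega)=\frac{\prod_{j=0}^k(\omega-b_j)^2}{\prod_i(\omega^2+\omega_i^2)},\qquad
1-\widetilde P(\omega)=\frac{(\omega-e^h)(\omega-e^{-h})\prod_{|x_i|<h}(\omega-\omega_i)^2}{\prod_{j=1}^k(\omega^2+b_j^2)}.
$$
Replacing $\omega$ by $-\omega$ gives $1+\widetilde Q$ and $1+\widetilde P$. With $\omega=e^x$, it follows that
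$$
\big(1-\widetilde P(\omega)^2\big)\big(1-\widetilde Q(i\omega)^2\big)=\frac{\cosh^2x}{\cosh^2x-\cosh^2h}=:R(x).
$$

Define
$$
\Theta(x)=2\sum_{j=0}^k\arctan(b_je^{-x})-\frac\pi2,\qquad\text{so that}\qquad
e^{i\Theta}=-i\prod_{j=0}^k\frac{\omega+ib_j}{\omega-ib_j}.
$$
Then $(1-\widetilde Q(i\omega))/(1+\widetilde Q(i\omega))=-e^{2i\Theta}$, and hence $1-\widetilde Q(i\omega)^2=1/\sin^2\Theta$. We conclude that
$$
P^2=1-R\sin^2\Theta.\tag{16}
$$
On the real line, $\Theta$ decreases to $-\pi/2$, and $\sin\Theta$ vanishes exactly at the $x_i$. Therefore $\Theta(h)=0$. By symmetry, $\Theta(x)+\Theta(-x)=k\pi$.

*Step 2: continuation to a half-strip.* For $x>-h$, define
$$
\xi(x)=F(\Theta(x)\mid R(x)),\qquad\mathcal E(x)=E(\Theta(x)\mid R(x)).
$$
Both functions are real and analytic, for the following reasons.

- For $|x|<h$, we have $R<0$.
- For $x>h$, we have $1-R\sin^2\phi\ge P^2>0$ on the range of integration.
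- Near $h$, the function $R\sin^2(u\Theta)$ is analytic and $O(x-h)$, uniformly for $0\le u\le1$.

In particular $\xi(h)=0$, so $(1-R)\xi$ is also analytic at $h$.

In terms of Jacobi's functions with parameter $R$, identity (16) gives
$$
(\operatorname{sn}\xi,\operatorname{cn}\xi,\operatorname{dn}\xi)=(\sin\Theta,\cos\Theta,P).
$$
The right-hand side is rational in $e^x$. For $R\notin\{0,1,\infty\}$, the map $(\operatorname{sn},\operatorname{cn},\operatorname{dn})$ is the universal covering of a smooth elliptic curve, and it depends holomorphically on $R$. So $\xi$ continues analytically along every path on which $R$ avoids these three values.

In the half-strip
$$
\mathcal S=\{x:\operatorname{Re}x\ge0,\ 0\le\operatorname{Im}x\le\pi/2\},
$$
those values occur only at $h$ and $i\pi/2$. Hence $\xi$ is analytic on $\mathcal S\setminus\{i\pi/2\}$. The function $\mathcal E=\int_0^\xi\operatorname{dn}^2$ is meromorphic there, with poles only at the points $y_j+i\pi/2$. Put
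$$
Z=\mathcal E+iP.
$$

*Step 3: behavior at infinity.* With $U=-\tan\Theta$, we have for large real $x$
$$
\xi=-\int_0^U\frac{du}{\sqrt{(1+u^2)(1+(1-R)u^2)}},\qquad
\mathcal E=-\int_0^U\frac{\sqrt{1+(1-R)u^2}}{(1+u^2)^{3/2}}\,du.
$$
As $\operatorname{Re}x\to\infty$ in $\mathcal S$, the quantities $Ue^{-x}$, $Pe^x$, $e^x\cos\Theta$ and $(R-1)e^{2x}$ tend to positive constants. Since $1+(1-R)U^2=P^2/\cos^2\Theta$, it follows that $(1-R)U^2\to-B$ for some $0<B<1$.

The two formulas therefore remain valid far out in $\mathcal S$, along the polygonal path $0\to1\to U$. By dominated convergence,
$$
\xi=-\log(2U)-\int_0^1\frac{(1-Bu^2)^{-1/2}-1}u\,du+o(1),\qquad\mathcal E=-1+o(1).
$$
Thus, uniformly in $\mathcal S$ and with a real constant $\xi_0$,
$$
\xi=-x+\xi_0+o(1),\qquad Z=-1+o(1).\tag{17}
$$

*Step 4: the left and upper sides.* The relation $\Theta(x)+\Theta(-x)=k\pi$ shows that $\xi-kK(R)$ and $\mathcal E-kE(R)$ are odd near $0$. They are real on the real axis, while $P$ is real and even. By analytic continuation along the left side of $\mathcal S$, where $R<0$,
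$$
\operatorname{Re}\xi=kK(R),\qquad\operatorname{Re}Z=kE(R)\qquad(x=i\theta,\ 0\le\theta<\pi/2).\tag{18}
$$

On the upper side $x=y+i\pi/2$, $y>0$, we have $0<R<1$. There $e^{i\Theta}$ and $P$ are purely imaginary, so $\operatorname{sn}\xi$ is real and $R\operatorname{sn}^2\xi\ge1$. Hence $\operatorname{Im}\xi$ is an odd multiple of $K_c(R)$. By continuity, (17) and $K_c(1)=\pi/2$, the multiple is $-1$.

So $\xi+iK_c(R)$ is real on the upper side. Write it as $F(\Theta_*\mid R)$ with real $\Theta_*$. The formulas for a shift by the imaginary quarter-period [9] give
$$
\sin\Theta_*=\frac1{\sqrt R\sin\Theta},\qquad
\cos\Theta_*=\frac{-iP}{\sqrt R\sin\Theta},\qquad
E(\Theta_*\mid R)=\mathcal E+i(K_c-E_c)+P\cot\Theta.
$$
Consequently
$$
\xi=F(\Theta_*\mid R)-iK_c,\qquad
Z=E(\Theta_*\mid R)-i(K_c-E_c)-\frac{2iP}{e^{2i\Theta}-1}.\tag{19}
$$
The last term is real on the upper side. It is also analytic there, including at the corner $i\pi/2$, because the poles of $P$ are simple and are poles of $e^{i\Theta}$. Thus $Z$ has no poles on $\mathcal S\setminus\{i\pi/2\}$, and
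$$
\operatorname{Im}\xi=-K_c(R),\qquad\operatorname{Im}Z=-\big(K_c(R)-E_c(R)\big)\qquad(x=y+i\pi/2).\tag{20}
$$

At the corner, $\sqrt R$ has a simple zero, and $\sin\Theta$ has a pole because $b_0=1$. Hence $\sin\Theta_*$ is analytic there. So is the meromorphic function $\cos\Theta_*$, and therefore so is $\Theta_*$. As $R$ is small near the corner, $F(\Theta_*\mid R)$ and $E(\Theta_*\mid R)$ are analytic too. By (19), $\xi$ and $Z$ have at most logarithmic singularities at the corner, and these do not affect Cauchy's theorem.

*Step 5: two contour integrals.* Direct differentiation gives
$$
(dR/dx)^2=4\tanh^2h\,(1-R)^2R(R+a).
$$
Substitute $R=-a\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$ on the left side of $\mathcal S$. Substitute $R=a\sinh^2\vartheta$ with $0\le\vartheta<h$ on the upper side. In both cases $(1-R)\,|dx|=\coth h\,|d\vartheta|$.

Take the imaginary part of $\oint_{\partial\mathcal S}(1-R)\xi\,dx=0$. The real axis and the side at infinity contribute nothing. By (18) and (20), what remains is $J_2=kJ_1$. Lemma 4.2 now gives $\Lambda^2=2k$.

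Next take the imaginary part of $\oint_{\partial\mathcal S}Z\,dx=0$. Since $\int_0^\infty P=\pi M/2$, formulas (17), (18) and (20) give
$$
\frac\pi2M-\frac\pi2+\int_0^\infty(K_c-E_c)\,dy-k\int_0^{\pi/2}E\,d\theta=0.
$$
Let a prime denote $d/dh$, so that $a'=-2a\coth h$. Differentiating the integrals $J_1,J_2$ and using (15), we find
$$
\int_0^{\pi/2}E\,d\theta=J_1\coth h-J_1',\qquad
\int_0^\infty(K_c-E_c)\,dy=J_2\coth h-J_2'+\frac\pi2.
$$
Therefore $\frac\pi2M=(J_2-kJ_1)'$. By Lemma 4.2 and (15), as functions of $h$,
$$
J_2-kJ_1=\tfrac12(1-\lambda)K(\lambda)^2(\Lambda^2-2k),\qquad
\Lambda'=\frac\pi{2(1-\lambda)K(\lambda)^2}.
$$
At a point where $\Lambda^2=2k$, this gives $(J_2-kJ_1)'=\frac\pi2\Lambda$. Hence $M=\Lambda$. ∎

We can now count the poles for every time ratio. Put $\tau_0=1$.

**Theorem 4.4.** *For $\tau_{k-1}<\tau\le\tau_k$, the unrestricted minimizer in (3) has exactly $k$ atoms. Consequently, for every fixed $T$ and $k\ge1$,*
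$$
\lim_{n\to\infty}\frac{\rho_{n,k}(T)}{\rho_{n,\infty}(T)}=1\quad\Longleftrightarrow\quad\tau\le\tau_k.
$$
*Moreover, $M_\infty(\tau_k)^2=2k$, and*
$$
M_\infty(\tau)=\frac{\log(16\tau)}\pi+O\Big(\frac1{\log\tau}\Big)\qquad(\tau\to\infty).
$$

*Proof.* Let $N(h)$ be the number of atoms of $\mu$, and put $h_k=\frac12\log\tau_k$. By weak continuity, $N$ is lower semicontinuous. It is unbounded, because (14) gives $M_\infty=O(1+h)$, whereas each $M_k$ grows exponentially in $h$.

Suppose that $N(h)=k$ and that $N$ is not constant near $h$. The functions $Q$ depend continuously on $h$, locally uniformly in $|\operatorname{Im}y|<\pi/2$. By Hurwitz's theorem, $1-Q$ has at least $2\limsup_{h'\to h}N(h')\ge2k+2$ real zeros. By Lemma 4.1 it has at most $2k+2$. So $N$ takes only the values $k$ and $k+1$ near $h$, and Theorem 4.3 gives $h=h_k$ and $M^2=2k$. In particular, $N$ is constant on each interval $(h_{k-1},h_k)$.

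For $\sinh h\le1$, take $\mu=\cosh h\,\delta_0$ and $\nu=\frac12\cosh h\,(\delta_{-h}+\delta_h)$. Then
$$
1-Q(y)=\frac{(\cosh y-1)(\cosh y-\sinh^2h)}{\cosh^2y+\sinh^2h}\ge0,
$$
so this pair is optimal. Hence $N=1$ on $(0,h_1)$.

Assume that $N=k$ on $(h_{k-1},h_k)$. Since $N$ is unbounded, it has a first subsequent jump, at some $h_j$ with $j\ge k$. Lower semicontinuity gives $j=N(h_j)\le k$. So the jump is at $h_k$, where $N=k$ and $M^2=2k$, and $N=k+1$ on $(h_k,h_{k+1})$. This proves the count by induction.

By uniqueness of the minimizer, $M_k=M_\infty$ if and only if $\tau\le\tau_k$. The equivalence now follows from Theorem 3.3.

Finally, $M_\infty$ and $\Lambda$ are nondecreasing and agree at every $\tau_k$ with $k\ge1$. Hence $|M_\infty^2-\Lambda^2|\le2$ for $\tau\ge\tau_1$. The last assertion follows from the classical expansion $\pi\Lambda(\tau)=\log(16\tau)+O(1/\tau)$. ∎

## 5 Examples

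### 5.1 One and two poles

For a concentrated pole $-nq$ with fixed $q>0$, condition (7) reads $L^{-2}\le qt(2-qt)$ for all $t\in T$. If $qt_{\max}<2$, Theorems 2.3 and 3.2 show that the best positive family has error
$$
\frac{\kappa\pi^2+o(1)}{n^2}\,\max_{t\in T}\frac1{qt(2-qt)}.
$$
If $qt_{\max}\ge2$, then $n^2$ times the error tends to infinity. The optimal choice and its constant are
$$
q=\frac2{t_{\min}+t_{\max}},\qquad M_1(\tau)^2=\frac{(1+\tau)^2}{4\tau}.
$$

The classical values of the singular moduli [6] give
$$
\tau_1=(1+\sqrt2)^2\approx5.83,\qquad
\tau_2=(1+\sqrt2)^4\approx33.97,\qquad
\tau_3=(2+\sqrt3)^2(\sqrt2+\sqrt3)^2\approx137.9.
$$
For $\tau_1<\tau\le\tau_2$, the minimizer has two equal atoms at points $\pm y$. Then $P(x)=M\cosh x\cosh y/(\cosh^2x+\sinh^2y)$, whose minimum on $[0,h]$ is at an endpoint. Optimizing over $y$ gives $\cosh y=\min\{\sinh h,\sqrt{1+\cosh h}\}$ and
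$$
M_\infty(\tau)=\begin{cases}2\tanh h,&\sqrt2\le\cosh h\le2,\\[2pt]\sqrt{1+\cosh h},&2\le\cosh h\le3.\end{cases}
$$
The endpoint values $\sqrt2$ and $2$ agree with Theorem 4.4.

Table 1 evaluates our formulas for the time ranges considered in [10]. On the three longest ranges, the pole that is optimal without positivity does not even permit an $O(n^{-2})$ error with positivity.

**Table 1.** Parameters for $T=[1/\tau,1]$. The best positive error with at most $k$ distinct real poles is asymptotic to $\kappa\pi^2M_k^2/n^2$, where $\kappa\pi^2\approx1.070$.

| $\tau$ | $q$ in [10] | $q$ with positivity | $M_1^2$ | optimal number of poles | $M_\infty^2$ |
|---|---|---|---|---|---|
| $1$ | 0.71 | 1 | 1 | 1 | 1 |
| $10$ | 1.70 | 1.818 | 3.025 | 2 | 2.678 |
| $10^2$ | 2.67 | 1.980 | 25.5 | 3 | in $[4,6]$ |
| $10^3$ | 4.31 | 1.998 | 250.5 | 5 | in $[8,10]$ |
| $10^4$ | 7.47 | 1.9998 | 2500.5 | 8 | in $[14,16]$ |

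### 5.2 An application to concentrated distributions

The case of a single time also gives the asymptotics of the problem studied numerically in [14].

**Corollary 5.1.** *Consider probability distributions on $[0,\infty)$ with positive mean whose Laplace transforms are rational of degree at most $n$ with only real poles. The infimum of their variance divided by their squared mean is $(\pi^2+o(1))/n^2$. A single repeated pole attains this asymptotic value.*

*Proof.* Rescale the distributions to have mean one. If the variances are at most $\pi^2L^2/n^2$ along a sequence, then (6) holds with $T=\{1\}$. After passing to a subsequence, (7) gives $L\ge1$.

Conversely, take $q_j=t=L=1$ in the proof of Theorem 3.2. By (13), the normalized density $\widetilde g_1$ has mean $1+O(n^{-3})$ and variance $V/n^2+O(n^{-3})$. Since $V\le\pi^2/\theta^3$, the claim follows as $\theta\to1$. ∎

## 6 Conclusions

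Shared-pole approximants cannot both converge geometrically and preserve nonnegativity for all symmetric M-matrices. Under that constraint the best time-uniform error has order $n^{-2}$, and for real poles we have found its leading constant. With one concentrated pole, as in [10], the constant grows linearly in $\tau$. With $k$ distinct poles it grows like $\tau^{1/k}$, and with unrestricted real poles it is asymptotic to $\kappa\log^2(16\tau)$. For $\tau>1$, attaining the optimal constant takes exactly $\lceil\Lambda(\tau)^2/2\rceil$ distinct poles.

Two questions remain open. Complex poles can reduce the constant by at most a factor $4+o(1)$ as $\tau\to\infty$, but we have not determined their exact constant. Our results are also asymptotic in $n$, and we have not examined how closely they describe the best positive approximants of moderate degree.
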